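# Limits of Honest Uncertainty Quantification for Physics-Informed Learning: The Black–Scholes Equation with a Missing Boundary Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih, Jiang and Liang (2025) use extended fiducial inference (EFI) to build confidence sets for physics-informed neural networks from the observations alone. One of their experiments extrapolates the Black–Scholes equation from noisy prices observed at a single time, with no boundary condition at the upper edge of the domain. We determine how short an honest interval can be in this model, for any method. The unknown boundary values may range over any bounded class that contains a $C^k$ ball around those of the Black–Scholes formula.

With $n$ equally spaced sensors in a compact interior window and Gaussian noise, the optimal expected length at the Black–Scholes solution is $\exp\{-(c+o(1))(\log n)^{\beta}\}$. Here $\beta=1/4$ for a price at an intermediate time, and $\beta=1/3$ for the volatility. If the window extends down to asset price zero, the exponents become $1/2$ and $2/3$. All four constants $c$ are explicit. We also find the sharp error exponent for the price when the random errors are known exactly. Finally, for the published five-sensor design, 95% intervals that are honest over smooth solutions lying between zero and the asset price have average expected width at least $0.079$ at time $0.5$. The reported EFI width is $0.0123$.

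**Keywords:** Backward Uniqueness, Black–Scholes Model, Blaschke Product, Extended Fiducial Inference, Minimax Lower Bound

## 1 Introduction

Physics-informed neural networks (PINNs) (Raissi et al., 2019) fit observations and a differential equation together, so that the equation can carry information to places without sensors. Shih et al. (2025) point out that Bayesian and dropout intervals for PINNs depend on choices that the data do not determine. They propose EFI (Liang et al., 2024) as a way to obtain honest intervals without such choices.

Their Black–Scholes experiment is a demanding test of this program. Option prices are observed only at time $0$, and only for asset prices in $[0.2,1]$. The equation is imposed for asset prices in $[0,2]$, and nothing is given at the edge $S=2$. EFI nevertheless reports narrower intervals at the unobserved time $0.5$ than at time $0$. This raises a question that does not depend on the algorithm: *how much precision can the equation and one noisy snapshot justify?*

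We make two contributions.

- **Sharp limits for all methods.** For the boundary classes of Assumption 3.1, we find the logarithm of the optimal honest length up to a factor $1+o(1)$. We do so for the forward problem (a price) and the inverse problem (the volatility). Both targets can be estimated consistently, but neither at any polynomial rate. For the price, we also find the limit that remains when the random errors are imputed perfectly.
- **A finite-sample bound for the published design.** Honesty over smooth solutions with $0\le V\le S$ forces an expected width, averaged over the price range at time $0.5$, of more than six times the reported figure.

**Related Work.** The closest analytic results are backward uniqueness for parabolic equations in a half-space without boundary conditions (Escauriaza et al., 2003) and the lack of null controllability on the half-line (Micu and Zuazua, 2001). These results are qualitative. Our proofs give the sharp exponent of the stability modulus on the half-line when the initial state is known. With known boundary values, the backward heat problem is instead Hölder stable at intermediate times; see Koch et al. (2020).

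For PINNs, Mishra and Molinaro (2022) convert conditional stability estimates into upper bounds on the error. Zhao and Lu (2026) and Doumèche (2026) prove minimax bounds for observations spread over the domain, where the rates are polynomial. Lin and Lin (2026) recover a diffusivity from one final state with a prescribed boundary input. Ruggeri et al. (2015) treat noisy boundary data by Bayesian methods. We are not aware of earlier derivations of the four rates obtained here.

Several of our tools are classical.

- The link between interval length and a modulus of continuity is due to Donoho (1994) and Low (1997). The finite-sample bound uses the argument of Pratt (1961).
- Our attaining procedure follows the confidence regions of Stark (1992) and Davies et al. (2009).
- We use the Appell transformation (Widder, 1975), Blaschke products as extremal functions (Fisher and Micchelli, 1980), equilibrium measures (Saff and Totik, 1997), Hermite's interpolation formula, and the group-delay identity of signal analysis.

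Analytic continuation to a fixed point loses a fixed fraction of the accurate digits (Trefethen, 2020). Our targets depend on points that move to infinity as the noise decreases, which is why the rates are different.

## 2 A Brief Review of EFI

EFI writes the observations as $y_i=f(\boldsymbol x_i,z_i,\boldsymbol\theta)$ and regards both the errors $z_i$ and the parameter $\boldsymbol\theta$ as unknown. It samples the errors while learning an *inverse function* $\boldsymbol\theta=G(\boldsymbol Y_n,\boldsymbol X_n,\boldsymbol Z_n)$. Passing the sampled errors through $G$ gives intervals for functions of $\boldsymbol\theta$. In Shih et al. (2025), $\boldsymbol\theta$ contains the PINN weights, $G$ is a narrow-neck hyper-network, and the main theorem concerns the consistency of $G$.

We use only two features of this construction. Its intervals are possibly randomized functions of the data. When its inverse function is supplied with the true additive errors, it has no more information about the solution than the noise-free sensor values. Our lower bounds therefore apply to every architecture, energy function and sampler.

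## 3 Limits of Uncertainty Quantification with a Missing Boundary Condition

### 3.1 Formulation

Fix $0<K<\bar S$, $T>0$ and $r\ge0$. Consider

$$
V_t+\tfrac12\sigma^2S^2V_{SS}+rSV_S-rV=0\quad\text{on }(0,\bar S)\times[0,T),\qquad V(S,T)=(S-K)_+,\quad V(0,t)=0. \tag{1}
$$

Let $V_{\sigma,0}$ be the Black–Scholes call price. For $h\in C[0,T]$ with $h(T)=0$, let $V_{\sigma,h}$ be the bounded solution that equals $V_{\sigma,0}+h$ on the edge $S=\bar S$. Put

$$
x=\frac{\log(\bar S/S)}{\sigma},\qquad \nu=\frac r\sigma-\frac\sigma2,\qquad \kappa=r+\frac{\nu^2}2,\qquad q_x(u)=\frac{x\,e^{-x^2/(2u)}}{\sqrt{2\pi u^3}} .
$$

The Feynman–Kac formula, stopped at the first passage to $\bar S$, gives $V_{\sigma,h}=V_{\sigma,0}+v_h$, where

$$
v_h(S,t)=e^{\nu x}\int_t^Tq_x(s-t)\,e^{-\kappa(s-t)}h(s)\,ds. \tag{2}
$$

We let the analyst know all of (1) exactly. This is more information than any set of collocation points provides.

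**Assumption 3.1.** The function $h$ belongs to a known class $\mathcal H$ of continuous functions vanishing at $T$. For some integer $k\ge1$ and constants $\varrho,M>0$,

$$
\{h\in C^k[0,T]:h(T)=0,\ \|h\|_{C^k}\le\varrho\}\subset\mathcal H\subset\{h:\|h\|_\infty\le M\}.
$$

For example, $\mathcal H$ may describe all solutions with $0\le V\le S$. It may also be an arbitrarily small ball of very smooth perturbations.

Let $0\le S_-<S_+<\bar S$. We observe

$$
y_i=V_{\sigma,h}(S_i,0)+z_i,\qquad S_i=S_-+\frac in(S_+-S_-),\qquad i=1,\dots,n, \tag{3}
$$

where the $z_i$ are independent $N(0,\tau^2)$ with $\tau>0$ known.

Fix $\alpha\in(0,1/2)$. An interval is *honest* if it covers its target with probability at least $1-\alpha$ under every member of the model. We consider two models.

- **Forward problem.** The volatility is known, $h\in\mathcal H$, and the target is $V_{\sigma,h}(S,t)$ at a fixed point with $0<S<\bar S$ and $0<t<T$.
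- **Inverse problem.** The pair $(\sigma,h)$ ranges over $\Sigma\times\mathcal H$, where $\Sigma\subset(0,\infty)$ is a compact interval. The target is $\sigma$.

Let $\mathcal L_n^{\rm price}$ and $\mathcal L_n^{\rm vol}$ be the infima, over honest intervals, of the expected length when the truth is $V_{\sigma,0}$. Thus length is measured at the solution that a simulation study would use.

### 3.2 Sharp Bounds on the Length of Honest Intervals

Write $w=x^2/2$, and let $w_-<w_+\le\infty$ be its values at $S_+$ and $S_-$, respectively. Define

$$
\frac1{A(a,b)}=\int_0^a\frac{du}{\sqrt{(a^2-u^2)(b^2-u^2)}},\qquad L=\frac1t-\frac1T,\qquad c=\frac{\log(\bar S/S)}{\sigma t},\qquad c_K=\frac{\log(\bar S/K)}{\sigma T}.
$$

When $S_->0$, put $A=A(w_-,w_+)$.

**Theorem 3.2 (Forward problem).** *Under Assumption 3.1, as $n\to\infty$,*

$$
\mathcal L_n^{\rm price}=\exp\{-(1+o(1))\,c\sqrt{R_n}\},\qquad
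R_n=\begin{cases}\left(\dfrac{A\log n}{2L}\right)^{1/2},&S_->0,\\[3mm]\dfrac{\log n}{\pi\sqrt{t^{-2}-T^{-2}}},&S_-=0.\end{cases}
$$

*Moreover:*

*(i) The lower bound holds even if coverage is required only for those solutions in the model that are increasing and convex in $S$ and satisfy $0\le V\le S$.*

*(ii) Suppose that a sequence of intervals has expected length at most $\exp\{-(1+\epsilon)c\sqrt{R_n}\}$ at $V_{\sigma,0}$, for some $\epsilon>0$. Then its worst-case coverage over $\mathcal H$ tends to zero.*

**Theorem 3.3 (Inverse problem).** *Under Assumption 3.1, for $\sigma$ in the interior of $\Sigma$,*

$$
\mathcal L_n^{\rm vol}=\exp\left\{-(3+o(1))\left(\frac{c_K^2D_n}{2}\right)^{1/3}\right\},\qquad
D_n=\begin{cases}\dfrac A2\log n,&S_->0,\\[3mm]\dfrac{T}{2\pi^2}(\log n)^2,&S_-=0.\end{cases}
$$

In both theorems, the lower bounds also hold for every other placement of $n$ measurements in the window at time $0$. This includes replicated and sequentially chosen sensors.

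The exponents do not depend on $k$, $\varrho$ or $M$, so no finite amount of smoothness improves them. The choice of window does matter. Any window $(0,S_+]$, however far from the target, is eventually better than every window bounded away from zero.

The upper bounds are attained by the following procedure.

> **Algorithm 1: Honest intervals from imputed errors**
>
> **(i) (Imputation)** For each solution $V$ in the model, set $\hat z_i=y_i-V(S_i,0)$.
>
> **(ii) (Diagnosis)** Accept $V$ if $\max_{j\le n}\left|\sum_{i\le j}\hat z_i\right|<\tau\sqrt{2n\log(2/\alpha)}$.
>
> **(iii) (Inference)** Report the smallest closed interval containing the target values of all accepted solutions.

The next result shows what remains when the errors are known. For known $\sigma$ and distinct sensors $S_1,\dots,S_m$, define the best error of an inverse function for the price by

$$
\mathcal E(S_1,\dots,S_m)=\inf_G\sup_{h\in\mathcal H}\left|G\big(V_{\sigma,h}(S_1,0),\dots,V_{\sigma,h}(S_m,0)\big)-V_{\sigma,h}(S,t)\right|.
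$$

**Theorem 3.4 (Exactly known errors).** *Suppose Assumption 3.1 holds, and let $m\to\infty$. For any distinct sensors in a fixed compact subinterval of $(0,\bar S)$, with $x_j=\log(\bar S/S_j)/\sigma$,*

$$
\mathcal E(S_1,\dots,S_m)=\exp\Big\{-(1+o(1))\,c\,\Big(L^{-1}\sum_{j\le m}x_j^2\Big)^{1/4}\Big\}.
$$

*The infimum of $\mathcal E$ over all designs in $(0,S_+]$ is $\exp\{-(1+o(1))\,c\sqrt{m/L}\}$.*

The proofs are in the Appendix, and we outline the idea for the price here. After time is inverted, the snapshot becomes a Laplace transform of the boundary signal. The target becomes the value at time $L$ of a filtered version of that signal, with frequency $R$ damped by $e^{-c\sqrt R}$.

Multiplying the transform by a Blaschke product hides the signal from the sensors. This preserves its energy but delays it, and low frequencies are delayed most. The optimal length is set by the lowest frequency that can be hidden and still arrive before time $L$.

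The proof of Theorem 3.2 also gives a deterministic statement. The largest value of $|v_h(S,t)|$, subject to $\|h\|_\infty\le1$ and $|v_h(\cdot,0)|\le\delta$ on the window, obeys the same formula with $\log n$ replaced by $2\log(1/\delta)$.

## 4 The Black–Scholes Experiment Revisited

Shih et al. (2025, Section A5.7) take $T=K=1$, $\bar S=2$, $\sigma=0.5$, $r=0.05$ and $\tau=0.05$. For their window $[0.2,1]$ we have $A\approx6.74$. The leading exponents are then about $3.76(\log n)^{1/4}$ for $V(1,0.5)$ and $4.44(\log n)^{1/3}$ for $\sigma$.

These expressions are asymptotic, so we treat their actual design separately. It has ten replicates at each of $S=0.2,0.4,0.6,0.8,1$.

**Proposition 4.1.** *In this design, with $\sigma$ known, let $I(S)$ be pointwise 95% intervals for $V(S,0.5)$. Suppose they are honest over the solutions with $h\in C^\infty$ and $0\le V\le S$. Then, under the Black–Scholes solution,*

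$$
\frac12\int_0^2\mathbb E|I(S)|\,dS\ \ge\ 0.079 .
$$

The reported EFI width at $t=0.5$ is $0.0123$. We read this as an average over the price range, since the evaluation grid is not specified. Proposition 4.1 does not contradict the reported coverage, which was measured only at $h=0$. It shows that intervals of this average width must undercover other solutions with the same equation, payoff and condition at $S=0$.

## 5 Conclusion

For the Black–Scholes equation with one unobserved edge and one observed time, we have determined the optimal honest length on the logarithmic scale. Under Assumption 3.1, no change to the hyper-network, prior or sampler can produce a polynomial rate, even for the scalar volatility.

Faster rates require more information, such as measurements at other times or a more restrictive model for the edge. For instance, imposing the equation and the far-field condition on all of $(0,\infty)$ solves the forward problem without any data.

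Our results do not cover analytic or fixed finite-dimensional boundary classes, including a fixed network assumed to contain the truth. The extension to convex solutions is proved only for the price. We make no claim about the computational cost of Algorithm 1.

# Appendix

Sections A1 and A2 reduce the theorems to questions about analytic functions, and Section A3 supplies the potential theory. Section A4 proves Theorems 3.2 and 3.4, Section A5 proves Theorem 3.3, and Section A6 proves Proposition 4.1.

Throughout, $\Pi=\{\operatorname{Re}w>0\}$. Constants $C$ may depend on fixed parameters, but not on $h$ or on the quantities tending to infinity.

## A1 Reduction to a Laplace Transform

Given $h$, put $\lambda=1/s-1/T$ and

$$
g(\lambda)=s^{1/2}e^{-\kappa s}h(s),\qquad F_h(w)=\int_0^\infty e^{-w\lambda}g(\lambda)\,d\lambda .
$$

Then $|F_h(w)|\le C\|h\|_\infty/\operatorname{Re}w$ on $\Pi$. We have $|ds|=s^2d\lambda$ and, for $s>t$,

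$$
q_{x/t}(1/t-1/s)=t^{1/2}s^{3/2}e^{-x^2/(2t)}q_x(s-t).
$$

Substitution in (2) gives

$$
v_h(S,0)=\varpi(w)F_h(w),\qquad \varpi(w)=\frac{x}{\sqrt{2\pi}}\,e^{\nu x-w/T},\quad w=\frac{x^2}{2}, \tag{A1}
$$

$$
v_h(S,t)=t^{-1/2}e^{\nu x+\kappa t+x^2/(2t)}\,(q_c*g)(L). \tag{A2}
$$

The Laplace transform of $q_c$ is $e^{-c\sqrt{2w}}$. Its modulus is at most $e^{-c\sqrt{|w|}}$ on $\overline\Pi$, with equality on the imaginary axis.

**Lemma A1.** *Let $0<\theta\le1$. Suppose $G$ is analytic near $\{\operatorname{Re}w\ge-\theta\}$, is real for real $w$, and satisfies $|G(w)|\le Q(1+|w|)^{-k-2}$ on that half-plane. Then $G=F_h$ for some $h\in C^k[0,T]$ with $h(T)=0$ and $\|h\|_{C^k}\le CQ\theta^{-2k-1}$.*

*Proof.* Let $g(\lambda)=(2\pi i)^{-1}\int_{i\mathbb R}e^{w\lambda}G(w)\,dw$. This function is real and $C^k$. Moving the contour to the right shows that $g=0$ for $\lambda\le0$. Moving it to $\operatorname{Re}w=-\theta$ gives $|g^{(j)}(\lambda)|\le CQe^{-\theta\lambda}$ for $j\le k$.

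Since $d/ds=-(\lambda+1/T)^2\,d/d\lambda$, the corresponding $h$ satisfies

$$
|h^{(j)}(s)|\le CQ(1+\lambda)^{2k+1}e^{-\theta\lambda},\qquad j\le k.
$$

This gives the norm bound. It also shows that these derivatives tend to zero as $s\downarrow0$. ∎

## A2 Statistical Reductions

**Lower bounds.** Suppose a solution in the model differs from $V_{\sigma,0}$ by $o(n^{-1/2})$ at time $0$, uniformly on the window. By the chain rule, the Kullback–Leibler divergence between the two data distributions tends to zero under any design, sequential or not. So does their total variation distance.

Under $V_{\sigma,0}$, an honest interval then contains both target values with probability at least $1-2\alpha-o(1)$. Its expected length is therefore at least a constant times their difference.

**Upper bounds.** Doob's inequality gives

$$
\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}z_i\Big|\ge u\Big)\le2e^{-u^2/(2n\tau^2)},
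$$

so Algorithm 1 is honest. Let $f$ be the difference at time $0$ between an accepted solution and the truth. With probability at least $1-2/n$, every such $f$ satisfies

$$
\max_j\Big|\sum_{i\le j}f(S_i)\Big|\le C\sqrt{n\log n}.
$$

Each derivative of $f$ is bounded on $(0,S_+]$, uniformly over the model. Indeed, $x$ is bounded away from zero there. The $x$-derivatives of (2) and of the Black–Scholes formula have Gaussian decay in $x$, which dominates every power of $1/S$.

It follows that the primitive $f_1(S)=\int_{S_-}^Sf$ is $O(\sqrt{\log n/n})$. Apply the Landau–Kolmogorov inequality

$$
\|f_1'\|_\infty\le C_j\left(\|f_1\|_\infty+\|f_1\|_\infty^{1-1/j}\|f_1^{(j)}\|_\infty^{1/j}\right)
$$

with $j$ arbitrarily large. This yields, uniformly over accepted solutions,

$$
\sup_{S_-\le S\le S_+}|f(S)|\le n^{-1/2+o(1)}. \tag{A3}
$$

The exceptional event contributes $O(1/n)$ to the expected length, which is negligible. It therefore suffices to bound the difference of the targets under (A3).

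## A3 Two Equilibrium Measures

For $u>0$ and $w\in\overline\Pi$, let

$$
\Gamma(w,u)=\log\left|\frac{w+u}{w-u}\right|=\operatorname{artanh}\frac{2u\operatorname{Re}w}{u^2+|w|^2}.
$$

For a positive measure $\mu$ on $(0,b]$, define

$$
U_\mu(w)=\int\Gamma(w,u)\,d\mu(u),\qquad \psi_\mu(\xi)=\int\frac{2u}{u^2+\xi^2}\,d\mu(u),\qquad D_\mu=2\int u\,d\mu(u).
$$

Since $\operatorname{artanh}y\ge y$ for $y\ge0$,

$$
U_\mu(w)\ge\psi_\mu(|w|)\operatorname{Re}w. \tag{A4}
$$

Let $\mathcal C_\rho$ be the circle with diameter $[0,\rho]$. On it $|w|^2=\rho\operatorname{Re}w$, so $\Gamma(w,u)\le\operatorname{artanh}(2u/\rho)$ when $2u<\rho$. Hence

$$
U_\mu\le(1+o(1))D_\mu/\rho\quad\text{on }\mathcal C_\rho,\qquad\text{if }b=o(\rho). \tag{A5}
$$

A *Blaschke product* will mean $B(w)=\prod_{j\le m}(w-a_j)/(w+a_j)$ with all $a_j>0$. We write $U_B,\psi_B,D_B$ for the quantities attached to the counting measure of its zeros, so that $|B|=e^{-U_B}$. On $\operatorname{Re}w\ge-\theta$, with $\theta<a_j$, the $j$th factor has modulus at most $(a_j+\theta)/(a_j-\theta)$. Thus

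$$
|B|\le e\quad\text{on }\{\operatorname{Re}w\ge-\theta\},\qquad\text{if }4m\theta\le\min_ja_j. \tag{A6}
$$

For large $N$ we use two measures, one for each type of window:

$$
\text{(I)}\quad d\mu=\frac{N A(a,b)}{\pi}\frac{du}{\sqrt{(u^2-a^2)(b^2-u^2)}}\quad\text{on }[a,b],\qquad 0<a<b\text{ fixed};
$$

$$
\text{(II)}\quad d\mu=\frac{\sqrt{b^2-u^2}}{\pi Tu}\,du\quad\text{on }(0,b],\qquad b=\frac{2NT}{\pi}.
$$

Let $J_\mu$ denote the interval carrying $\mu$.

**Lemma A2.**

*(i) In case (I), $U_\mu=N$ on $J_\mu$, and*

$$
\psi_\mu(\xi)=\frac{NA(a,b)}{\sqrt{(a^2+\xi^2)(b^2+\xi^2)}},\qquad D_\mu=NA(a,b).
$$

*(ii) In case (II), $U_\mu(w)\ge N-w/T$ for $w>0$, with equality on $J_\mu$, and*

$$
\psi_\mu(\xi)=\frac{\sqrt{1+b^2/\xi^2}-1}{T},\qquad D_\mu=\frac{2TN^2}{\pi^2}.
$$

*(iii) In both cases, suppose $G$ is analytic with $|G|\le1$ on $\Pi$, and $|G|\le e^{-U_\mu}$ on $J_\mu$. Then $|G|\le e^{-U_\mu}$ on $\Pi$.*

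*(iv) In both cases there is a Blaschke product with $O(N\log N)$ zeros, all in $[1/N,b]$, such that*

$$
U_B(w)\ge U_\mu(w)-O(\sqrt N),\qquad \psi_B(\xi)\le\psi_\mu(\xi)+4/\xi\quad(\xi>0),\qquad D_B\le D_\mu+4b.
$$

*The first bound is uniform over positive $w$ bounded away from zero.*

*Proof.* Substitute $y=u^2$ in case (I). The two formulas for $\psi_\mu$ are then the Stieltjes transforms of the arcsine and semicircle laws. The values of $D_\mu$ follow from $D_\mu=\lim_{\xi\to\infty}\xi^2\psi_\mu(\xi)$.

The function

$$
\Omega(w)=\int\log\frac{w+u}{w-u}\,d\mu(u) \tag{A7}
$$

is analytic off $[-b,b]$. It satisfies $\operatorname{Re}\Omega=U_\mu$ in $\Pi$ and $\Omega'(i\xi)=\psi_\mu(\xi)$. Also, $U_\mu$ is continuous on $\overline\Pi\setminus\{0\}$, because the densities are locally in $L^{3/2}$ and $\Gamma(w,u)=O(u)$ as $u\downarrow0$.

(i) Analytic continuation gives $\Omega'(w)=NA(a,b)/\sqrt{(a^2-w^2)(b^2-w^2)}$. Its boundary values are positive on $(0,a)$ and imaginary on $(a,b)$. Since $U_\mu(0)=0$, the definition of $A(a,b)$ gives $U_\mu=N$ on $[a,b]$.

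(ii) Here $\Omega'(w)=(\sqrt{1-b^2/w^2}-1)/T$. So $U_\mu'=-1/T$ on $(0,b)$ and $U_\mu'>-1/T$ on $(b,\infty)$. Since $\int_0^\infty\Gamma(1,u)\,du/u=\pi^2/2$, rescaling and dominated convergence give $U_\mu(0+)=\pi b/(2T)=N$.

(iii) The potential is bounded on $\Pi$. This is clear in case (I). In case (II), the inequality $\Gamma(w,u)\le\Gamma(|w|,u)$ and the preceding integral give $U_\mu\le N$.

Thus $\log|G|+U_\mu$ is subharmonic and bounded above on $\Pi\setminus J_\mu$. Its upper limits are nonpositive at every boundary point except possibly $0$ and $\infty$. The extended maximum principle gives the claim.

(iv) In case (II), first discard the part of $\mu$ below $1/N$. For $w$ bounded away from zero, this changes $U_\mu(w)$ by $O(1)$. The remaining mass is $O(N\log N)$.

Divide the support into consecutive cells of mass one, except that the last cell may have smaller mass. Place one zero at each division point, including the two ends.

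The function $\Gamma(w,\cdot)$ increases to the left of $w$ and decreases to its right. So each cell not containing $w$ contributes to $U_\mu(w)$ at most the value of $\Gamma(w,\cdot)$ at its endpoint nearest $w$. These endpoints are distinct.

By Cauchy–Schwarz, a cell containing $w$ contributes at most $(\int\Gamma^2d\mu)^{1/2}$, and this is $O(\sqrt N)$. Indeed, $\int_0^\infty\Gamma(w,u)^j\,du/u$ is finite and independent of $w>0$ for every $j\ge1$. The density of $\mu$ with respect to $du/u$ has norm $O(N)$, in $L^{3/2}$ in case (I) and in $L^\infty$ in case (II). This proves the first bound.

For the other two bounds, compare the integral over each full cell with the value at its left endpoint. At most two zeros are left over. The function $2u/(u^2+\xi^2)$ has maximum $1/\xi$ and total variation $2/\xi$. The function $2u$ is increasing and at most $2b$. ∎

**Choice of parameters.** Fix a small $\eta>0$. We use case (I) when $S_->0$ and case (II) when $S_-=0$. The leading constants obtained below are continuous in $\eta$, and we let $\eta\downarrow0$ at the end of each proof.

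*For lower bounds*, take $N=(\frac12+\eta)\log n$, with $[a,b]=[w_--\eta,w_++\eta]$ in case (I). Then the product in Lemma A2(iv) satisfies

$$
\varpi|B|=o(n^{-1/2})\quad\text{uniformly over the observed values of }w. \tag{A8}
$$

In case (I) this is immediate. In case (II), we have $\varpi|B|\le e^{-N+O(\sqrt N)}$ for observed $w\le2NT$. For larger $w$ we use $|B|\le1$ and the fact that, for any fixed $C$ and large $N$,

$$
\varpi(w)e^{C\sqrt w}\le e^{-N},\qquad w\ge2NT. \tag{A9}
$$

*For upper bounds*, take $N=(\frac12-\eta)\log n$ and a shift $\gamma>0$. In case (I), let $[a,b]=[w_-,w_+-2\eta]$ and $\gamma=\eta$. In case (II), let $\gamma=w_-+1$. Then $J_\mu+\gamma$ lies in the observed range, and for large $n$ Lemma A2 gives

$$
n^{-1/2+o(1)}/\varpi(w+\gamma)\le e^{-U_\mu(w)},\qquad w\in J_\mu. \tag{A10}
$$

Statements (A8)–(A10) remain valid if $w$ and $\varpi$ are computed from a sequence of volatilities converging to the one that defines $w_\pm$.

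## A4 Proofs of Theorems 3.2 and 3.4

**Lemma A3.** *Fix $\gamma>0$. If $|F_h(w+\gamma)|\le Ce^{-U_\mu(w)}$ on $\Pi$ for a positive measure $\mu$ with $\psi_\mu(R)\ge L$, then*

$$
|v_h(S,t)|\le C'(1+R)e^{-c\sqrt R}.
$$

*Proof.* Laplace inversion gives

$$
(q_c*g)(L)=\frac{e^{L\gamma}}{2\pi i}\int_{i\mathbb R}F_h(w+\gamma)\,e^{Lw}e^{-c\sqrt{2(w+\gamma)}}\,dw .
$$

Replace the segment $[-iR,iR]$ by the right semicircle of radius $R$. By (A4), $|F_h(w+\gamma)e^{Lw}|\le C$ on the whole new contour. The remaining factor has modulus at most $e^{-c\sqrt{|w|}}$. Integrate and use (A2). ∎

**Lemma A4.** *Let $R\to\infty$. Let $B=B_R$ have at most $R^3$ zeros, all at least $R^{-3}$, and suppose $\limsup\psi_B(R)<L$. Then there are $h=h_R\in C^k[0,T]$, vanishing on a fixed neighborhood of $T$, such that*

$$
\|h\|_{C^k}\to0,\qquad |F_h|\le|B|\ \text{ on }(0,\infty),\qquad v_h(S,t)\ge e^{-(1+o(1))c\sqrt R}.
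$$

*Proof.* Choose $\epsilon>0$ with $\psi_B(R)\le L-3\epsilon$ for large $R$. Put $p=\lceil R^{2/3}\rceil$, $\beta=R^{5/6}$ and $\xi_0=R+\beta$, and define

$$
H(w)=\left(1+\frac{w-i\xi_0}{\beta}\right)^{-p},\qquad G(w)=B(w)H(w)\frac{w}{1+w}.
$$

On $\operatorname{Re}w\ge-R^{-7}$, the quantity $\zeta=1+(w-i\xi_0)/\beta$ satisfies $|\zeta|\ge1-R^{-7}$ and $1+|w|\le CR|\zeta|$. Together with (A6), this gives

$$
|G(w)|\le CR^{k+2}(1+|w|)^{-k-2},\qquad\operatorname{Re}w\ge-R^{-7}. \tag{A11}
$$

Let $g_0$ be the complex-valued inverse Laplace transform of $G$, and let $f=q_c*g_0$. The function $f$ is continuous and vanishes on $(-\infty,0]$. Its Fourier transform $\hat f(\xi)=G(i\xi)e^{-c\sqrt{2i\xi}}$ and the derivative $\hat f'$ both belong to $L^2(\mathbb R)$. Plancherel's theorem gives the group-delay identity

$$
2\pi\int_0^\infty\lambda|f(\lambda)|^2d\lambda=\operatorname{Re}\int i\hat f'\,\overline{\hat f}\,d\xi=\int\chi(\xi)|\hat f(\xi)|^2d\xi, \tag{A12}
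$$

where, for $\xi\ne0$,

$$
\chi(\xi)=-\frac{d}{d\xi}\arg\hat f(\xi)=\psi_B(\xi)+\frac{p\beta}{\beta^2+(\xi-\xi_0)^2}+\frac1{1+\xi^2}+\frac{c}{2\sqrt{|\xi|}} .
$$

Integrating over $|\xi-\xi_0|\le1$ shows that $\|\hat f\|_2^2\ge e^{-(2+o(1))c\sqrt R}$. We now split the last integral in (A12).

- For $|\xi|\ge R$, we have $\chi(\xi)\le L-3\epsilon+o(1)$, because $\psi_B$ decreases in $|\xi|$ and $p/\beta\to0$.
- For $|\xi|<R$, we have $|\hat f(\xi)|^2\le2^{-p}\min(1,\xi^2)$ and $\psi_B(\xi)\le R^3/|\xi|$. This range contributes $O(R^42^{-p})=o(\|\hat f\|_2^2)$.

Hence the probability density $|f|^2/\|f\|_2^2$ on $[0,\infty)$ has mean at most $L-2\epsilon$ for large $R$. By Markov's inequality, it gives mass at least $\epsilon/L$ to $[0,L-\epsilon]$. So some $\lambda_0\in[0,L-\epsilon]$ satisfies

$$
|f(\lambda_0)|\ge e^{-(1+o(1))c\sqrt R}.
$$

Choose $\phi$ with $e^{i\phi}f(\lambda_0)=|f(\lambda_0)|$. Put $d=L-\lambda_0\in[\epsilon,L]$ and

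$$
g(\lambda)=\operatorname{Re}\big(e^{i\phi}g_0(\lambda-d)\big).
$$

Then $(q_c*g)(L)=|f(\lambda_0)|$, and $g$ vanishes on $[0,\epsilon]$. Its Laplace transform is

$$
\tfrac12e^{-dw}\Big(e^{i\phi}G(w)+\overline{e^{i\phi}G(\bar w)}\Big).
$$

This transform satisfies (A11) and is bounded in modulus by $|B|$ on $(0,\infty)$. By Lemma A1, the corresponding $h$ has $C^k$ norm at most a fixed power of $R$. Divide $h$ by a larger power of $R$ and use (A2). ∎

**Proof of Theorem 3.2.** Define $R$ by $\psi_\mu(R)=L$. By Lemma A2,

$$
R\sim\sqrt{NA(a,b)/L}\quad\text{in case (I)},\qquad R=\frac{2N}{\pi\sqrt{t^{-2}-T^{-2}}}\quad\text{in case (II)}.
$$

At $\eta=0$, both expressions reduce to $R_n$.

*Upper bound.* The difference of two solutions is $v_h$ with $\|h\|_\infty\le2M$, so $F_h(\cdot+\gamma)$ is uniformly bounded on $\Pi$. Under (A3), formulas (A1) and (A10) and Lemma A2(iii) give $|F_h(w+\gamma)|\le Ce^{-U_\mu(w)}$ on $\Pi$. Apply Lemma A3.

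*Lower bound.* Take $B$ from Lemma A2(iv). The formulas for $\psi_\mu$ show that $\limsup\psi_B((1+\eta)R)<L$. Since $N=O(R^2)$, the conditions on the zeros in Lemma A4 hold. Apply that lemma with $(1+\eta)R$ in place of $R$.

The resulting $h$ lies in $\mathcal H$ for large $n$. By (A8), $v_h(\cdot,0)=o(n^{-1/2})$ on the window. Section A2 now gives the lower bound.

*Part (i).* Since $0$ and $S$ solve the differential equation, comparison gives $0\le V_{\sigma,h}\le S$ for small $\|h\|_\infty$. Our $h$ vanishes on $[T',T]$ for a fixed $T'<T$, so $v_h=0$ at times $s\ge T'$. At a time $s<T'$, write $v_h=e^{\nu x}J(x)$ with

$$
J(x)=\int_0^{T'-s}q_x(u)e^{-\kappa u}h(s+u)\,du .
$$

Use $\partial_x^2q_x=2\partial_uq_x$, integration by parts, the bound $\int_0^uq_x\le e^{-x^2/(2u)}$, and $J'=-\int_x^\infty J''$. They give

$$
|J|+|J'|+|J''|\le C\|h\|_{C^1}e^{-x^2/(2(T'-s))}.
$$

The Black–Scholes formula and $K<\bar S$ give

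$$
S^2\partial_S^2V_{\sigma,0}\ge C^{-1}e^{\nu x-x^2/(2(T-s))},\qquad s\le T',\quad x\ge0.
$$

Therefore $V_{\sigma,h}$ is convex in $S$ once $\|h\|_{C^1}$ is small. A nonnegative convex function that vanishes at $S=0$ is increasing.

*Part (ii).* Use the same $h$, with $\eta$ small relative to $\epsilon$. For any interval $I_n$, Fubini's theorem gives

$$
\int_0^1\mathbb P_{h=0}\big(V_{\sigma,\theta h}(S,t)\in I_n\big)\,d\theta\le\frac{\mathbb E_{h=0}|I_n|}{v_h(S,t)} .
$$

The right side tends to zero. The data distributions under $\theta h$ approach the one under $h=0$ in total variation, uniformly in $\theta\in[0,1]$. Hence the coverage tends to zero along some sequence $\theta_nh$. ∎

**Proof of Theorem 3.4.** Put $w_j=x_j^2/2$. For the lower bounds, apply Lemma A4 to the product with zeros $w_j$. The resulting $h$ gives exactly the same sensor values as $h=0$, so $\mathcal E\ge v_h(S,t)/2$.

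For the upper bounds, let $G$ return the target value of any solution in the model that fits the sensor values. The transform of the difference from the truth vanishes at every $w_j$. For fixed $\gamma<\min_jw_j$, it therefore satisfies $|F_h(w+\gamma)|\le C|B(w)|$, where $B$ has zeros $w_j-\gamma$. Lemma A3 applies.

In a compact window, as $R\to\infty$,

$$
\sum_j\frac{2w_j}{w_j^2+R^2}\sim R^{-2}\sum_jx_j^2 .
$$

Take $R=(1\pm\eta)(L^{-1}\sum_jx_j^2)^{1/2}$ for the lower and upper bounds, respectively, with $\gamma$ sufficiently small. This proves the first assertion.

For an arbitrary design, the same sum is at most $m/R$. This gives the lower bound with $R=(1+\eta)m/L$. Conversely, choose distinct $w_j\in[m/L,m/L+1]$, and take $\gamma=1$ and $R=(1-\eta)m/L$. Then

$$
\psi_B(R)\to\frac{2L}{1+(1-\eta)^2}>L,
$$

which gives the matching upper bound. ∎

## A5 Proof of Theorem 3.3

We compare $V_{\sigma,0}$ with $V_{\sigma',h}$. In this section, $x$, $w$, $\varpi$ and $F=F_h$ are computed with volatility $\sigma'$. Put $\Delta=|\sigma-\sigma'|$ and $c'=\log(\bar S/K)/(\sigma'T)$.

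With $\varphi$ the standard normal density, the Black–Scholes vega is

$$
\partial_\varsigma V_{\varsigma,0}(S,0)=Ke^{-rT}\sqrt T\;\varphi\!\left(\frac{\log(\bar S/K)-\sigma'x+(r-\varsigma^2/2)T}{\varsigma\sqrt T}\right).
$$

Expanding the square gives

$$
V_{\sigma',h}(S,0)-V_{\sigma,0}(S,0)=\varpi(w)\,(F-\Psi)(w),\qquad
\Psi(w)=\frac1x\int_{\sigma'}^{\sigma}e^{p_0(\varsigma)+p_1(\varsigma)x+p_2(\varsigma)w}\,d\varsigma. \tag{A13}
$$

The coefficients $p_j$ are real and smooth in $(\varsigma,\sigma')\in\Sigma^2$, and

$$
p_1(\sigma')=c',\qquad p_2(\varsigma)=\frac{1-(\sigma'/\varsigma)^2}{T}.
$$

With $x=\sqrt{2w}$, the function $\Psi$ is analytic in $\Pi$.

Write $D=D_\mu$ and set

$$
\rho=\left(\frac{2D^2}{c_K^2}\right)^{1/3},\qquad \Lambda=c_K\sqrt{2\rho}+\frac D\rho=3\left(\frac{c_K^2D}{2}\right)^{1/3}.
$$

At $\eta=0$ we have $D=D_n$. In both cases $b=o(\rho)$ and $\rho=o(D)$, and $\Lambda$ grows like a positive power of $N$. If $\Delta\rho\le1$, then (A13) gives

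$$
\Psi(w)=\delta_0\,\frac{e^{c'x}}{x}\,\big(1+O(\Delta\rho)\big),\qquad w\in\overline\Pi,\quad 0<|w|\le2\rho, \tag{A14}
$$

where $\delta_0=(\sigma-\sigma')e^{p_0(\sigma')}$, so that $|\delta_0|\asymp\Delta$.

### A5.1 Lower Bound

Take $\sigma'=\sigma+e^{-(1+\eta)\Lambda}$, take $B$ from Lemma A2(iv), and let $W(w)=(2+w)^{k+2}$. Define

$$
F(w)=\frac1{2\pi i\,W(w)}\oint_{\mathcal C_\rho}\frac{\Psi(\zeta)W(\zeta)}{B(\zeta)}\cdot\frac{B(\zeta)-B(w)}{\zeta-w}\,d\zeta .
$$

The singularity of $\Psi$ at $\zeta=0$ is $O(|\zeta|^{-1/2})$ and is integrable. By (A5), (A14) and the bound on $D_B$,

$$
Q:=\oint_{\mathcal C_\rho}\left|\frac{\Psi W}{B}\right||d\zeta|\le\Delta\,e^{(1+o(1))\Lambda}=e^{-(\eta+o(1))\Lambda}.
$$

Thus $Q$ tends to zero faster than any power of $1/N$.

By (A6) and Cauchy's estimate, $|B'|\le CN^3$ on $\operatorname{Re}w\ge-N^{-3}$. On that half-plane, therefore,

$$
|F(w)|\le CN^3Q(1+|w|)^{-k-2}.
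$$

By symmetry, $F$ is real on the real axis. Lemma A1 shows that $F=F_h$ with $\|h\|_{C^k}\to0$.

For $w$ inside $\mathcal C_\rho$, Cauchy's formula gives

$$
\Psi(w)-F(w)=\frac{B(w)}{2\pi i\,W(w)}\oint_{\mathcal C_\rho}\frac{\Psi(\zeta)W(\zeta)}{B(\zeta)(\zeta-w)}\,d\zeta .
$$

Hence $|\Psi-F|\le|B|$ on $[w_-/2,\rho/2]$ for large $n$. This interval contains all observed $w$ in case (I), and all observed $w\le2NT$ in case (II).

For $w>2NT$, note that $p_2\le0$ on $[\sigma,\sigma']$, so $|\Psi|+|F|\le Ce^{C\sqrt w}$. By (A8), (A9) and (A13), the two solutions differ by $o(n^{-1/2})$ on the window. Section A2 gives

$$
\mathcal L_n^{\rm vol}\ge C^{-1}e^{-(1+\eta)\Lambda}.
$$

### A5.2 Upper Bound

Consider any sequence $(\sigma',h)\in\Sigma\times\mathcal H$ whose difference from $V_{\sigma,0}$ satisfies (A3). We must show that $\Delta\le e^{-(1-o(1))\Lambda}$. After passing to a subsequence, we may assume that $\sigma'$ converges. Choose $\mu$ and $\gamma$ as in (A10) for the limiting volatility. Step 1 will show that this limit is $\sigma$.

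**Step 1: a rough bound.** Let $\varsigma_*=\max(\sigma,\sigma')$. Then $p_*=p_2(\varsigma_*)\ge0$ is the maximum of $p_2$ between $\sigma$ and $\sigma'$. Let $C_0$ bound $|p_1|$.

The function $(F-\Psi)(w)e^{-p_*w-C_0x}$ is uniformly bounded on $\operatorname{Re}w>\gamma$. By (A10) and Lemma A2(iii),

$$
|(F-\Psi)(w)|\le C\,|e^{p_*w+C_0x}|\,e^{-U_\mu(w-\gamma)},\qquad \operatorname{Re}w>\gamma. \tag{A15}
$$

Evaluate this at the real point where $x=\epsilon_0D^{1/3}$, for a fixed $\epsilon_0>0$. There $b=o(w)$, so (A4) gives

$$
U_\mu(w-\gamma)\ge(1-o(1))D/w=(2-o(1))\,\epsilon_0^{-3}x.
$$

Choose $\epsilon_0$ so small that this exceeds $(2C_0+1)x$. Then

$$
|\Psi(w)|\le C+Ce^{p_*w-(C_0+1)x}.
$$

The integrand in (A13) is positive. Keeping only those $\varsigma$ within $\min(\Delta,1/w)$ of $\varsigma_*$ gives

$$
|\Psi(w)|\ge C^{-1}x^{-1}\min(\Delta,1/w)\,e^{p_1(\varsigma_*)x+p_*w}.
$$

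For large $n$, the last exponent is at least $c'x$. This is an equality if $\varsigma_*=\sigma'$. Otherwise it follows from $p_1(\varsigma_*)\ge c'-C\Delta$, $p_*\ge\Delta/C$ and $w/x\to\infty$.

Combining the two bounds on $|\Psi(w)|$ yields

$$
\min(\Delta,1/w)\le Cx\,(e^{-c'x}+e^{-x}).
$$

The right side is eventually smaller than $1/w$. Hence, for some $\epsilon_1>0$,

$$
\Delta\le e^{-\epsilon_1\Lambda}. \tag{A16}
$$

In particular $\sigma'\to\sigma$, $c'\to c_K$, and (A14) applies.

**Step 2: the sharp constant.** From now on, $F$ and $\Psi$ are evaluated at $w+\gamma$, and $x=\sqrt{2(w+\gamma)}$. Recall $\Omega$ from (A7). For each $N$, the function $e^\Omega$ is bounded off $[-b,b]$. Its modulus is $e^{U_\mu}$ in $\Pi$ and at most one in the left half-plane.

For $f$ analytic near $\overline\Pi$, define

$$
\mathcal J(f)=\frac1{2\pi i}\oint f(w)e^{\Omega(w)}\,dw,
$$

where the contour runs counterclockwise along the two sides of $[0,b]$. By Cauchy's theorem, it may be replaced by $\mathcal C_D$ or by $\mathcal C_\rho$. Using (A5) on the circles, the three contours give

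$$
|\mathcal J(f)|\le\min\Big\{\,b\sup_{(0,b)}|f|e^{U_\mu},\quad CD\sup_\Pi|f|,\quad \rho\,e^{(1+o(1))D/\rho}\sup_{\mathcal C_\rho}|f|\,\Big\}. \tag{A17}
$$

Consider the entire function

$$
E(w)=\frac{2\sinh(c'x)}{x}=\sum_{j\ge0}\frac{2^{j+1}(c')^{2j+1}}{(2j+1)!}(w+\gamma)^j .
$$

It is bounded on $(-\infty,0]$, so the integral of $Ee^\Omega$ around $[-b,0]$ is $O(b)$. Up to $O(b)$, therefore, $\mathcal J(E)$ equals the coefficient of $w^{-1}$ in the Laurent series of $Ee^\Omega$ on $|w|>b$.

The Taylor coefficients of $E$ are nonnegative. So are the coefficients of

$$
\Omega(w)=\int2\operatorname{artanh}(u/w)\,d\mu(u)=D/w+\cdots
$$

as a series in $1/w$. We may therefore keep a single term. With $j=\lfloor\Lambda/3\rfloor$, Stirling's formula gives

$$
|\mathcal J(E)|\ge\frac{2^{j+1}(c')^{2j+1}}{(2j+1)!}\cdot\frac{D^{j+1}}{(j+1)!}-O(b)\ge e^{(1-o(1))\Lambda}. \tag{A18}
$$

Now decompose

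$$
\delta_0E=(\Psi-F)+\Big(F-\delta_0\frac{e^{-c'x}}x\Big)+\Big(\delta_0\frac{e^{c'x}}x-\Psi\Big),
$$

and apply the three bounds in (A17) to the three terms, in order.

- The first term is at most $Ce^{-U_\mu}$ in modulus on $(0,b)$. This follows from (A10) on $J_\mu$, and from (A15) on the remaining fixed interval $(0,a)$ in case (I). It contributes $O(b)$.
- The second term is uniformly bounded on $\Pi$. It contributes $O(D)$.
- By (A14), the third term is at most $C\Delta^2\rho\,e^{c'\sqrt{2(\rho+\gamma)}}$ in modulus on $\mathcal C_\rho$. It contributes at most $\Delta^2e^{(1+o(1))\Lambda}$.

Together with (A18), these bounds give

$$
\Delta\,e^{(1-o(1))\Lambda}\le CD+\Delta^2e^{(1+o(1))\Lambda}.
$$

By (A16), the last term is negligible compared with the left side. Thus $\Delta\le e^{-(1-o(1))\Lambda}$. Section A2 and the limit $\eta\downarrow0$ complete the proof. ∎

## A6 Proof of Proposition 4.1

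Here $\nu=-0.15$ and $\kappa=0.06125$. Let $\Phi$ be the standard normal distribution function, so that $\int_0^uq_x=2\Phi(-x/\sqrt u)$.

Take a smooth $h$ with $0\le h\le0.9\cdot\mathbf 1_{(0.5,0.6)}$. On that time interval $V_{\sigma,0}(2,s)<1.1$. By comparison, $0\le V_{\sigma,\theta h}\le S$ for every $\theta\in[0,1]$.

By (2),

$$
0\le v_h(S,0)\le1.8\,e^{-0.15x}\left\{\Phi\big(x/\sqrt{0.5}\big)-\Phi\big(x/\sqrt{0.6}\big)\right\},\qquad x=2\log(2/S).
$$

At $S=1,\ 0.8,\ 0.6,\ 0.4,\ 0.2$, the right side is at most $0.0174,\ 0.0059,\ 0.0008,\ 0.0001,\ 0.0001$, respectively. With ten replicates and $\tau=0.05$, the mean vectors under $\theta h$ and under $0$ are therefore at Euclidean distance at most $1.17\,\theta\tau$.

By honesty and the Neyman–Pearson lemma,

$$
\mathbb P_{h=0}\big(V_{\sigma,\theta h}(S,0.5)\in I(S)\big)\ge\Phi\big(\Phi^{-1}(0.95)-1.17\,\theta\big).
$$

The right side is concave in $\theta\in[0,1]$. Its endpoint values are $0.95$ and a number above $0.68$. Integrating over $\theta$ gives

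$$
\mathbb E|I(S)|\ge0.81\,v_h(S,0.5).
$$

Let $h$ increase to $0.9\cdot\mathbf 1_{(0.5,0.6)}$. Since $|dS|=e^{-x/2}dx$ and $e^{-0.65x}\ge1-0.65x$, we obtain

$$
\begin{aligned}
\frac12\int_0^2\mathbb E|I(S)|\,dS
&\ge0.81\cdot0.45\,e^{-0.1\kappa}\int_0^\infty e^{-0.65x}\,2\Phi\big(-x/\sqrt{0.1}\big)\,dx\\
&\ge0.81\cdot0.45\,e^{-0.006125}\left(\sqrt{0.2/\pi}-0.65\cdot0.05\right)>0.079. \qquad∎
\end{aligned}
$$
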